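# Optimistic Planning with Inexact Linear Approximators and Few Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic planners can reuse their work by learning, from step to step, the values that guide their search. We ask how well they can do when the approximator is imperfect. The only structure assumed is that the optimal value function of a discounted problem with $K$ actions lies within uniform distance $\varepsilon$ of a given $d$-dimensional linear space. We give a learning rule, which does not know $\varepsilon$, whose simple regret summed over $T$ steps is at most $C\varepsilon T$ plus a transient. For fixed $K$, the factor $C=O(d^{3K/2-1})$ does not depend on the discount $\gamma$, and the transient is of order $d^K/(1-\gamma)$ up to logarithms. This holds for deterministic systems, and in expectation for stochastic systems whose one-step expectations can be evaluated. To our knowledge, the best earlier guarantee with a number of model calls polynomial in dimension and horizon scaled as $\varepsilon^{1/K}$. For fixed $K$, the method also gives regret $\sqrt T$, up to logarithms, without a model, when transitions are deterministic, rewards are noisy and the optimal action values are linear. Lower bounds show that a power of $d$ is needed in $C$, and an exponent proportional to $K$ in the transient. We count model calls; the algorithms are not computationally efficient.

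**Keywords:** optimal control, Markov decision processes, optimistic planning, function approximation, near-optimality analysis.

## 1. Introduction

Online planning controls a Markov decision process (MDP) by searching a model from the current state, applying one action, and searching again. Optimistic planning directs this search with upper bounds on the optimal values, called b-values [1, 2]. Buşoniu, Daniels and Babuška [3] proposed to learn these values across control steps with a function approximator. They bounded the regret by the error of the learned function, plus a term that decreases with search depth. They left open the size of this error and the behavior of learning over many steps.

A designer can hope that the approximator is *able* to represent the optimal value function up to a small error $\varepsilon$. The learner, however, never sees optimal values. It sees targets computed from its own predictions, at states selected by those predictions, so errors can be amplified at every update. The question is whether a good approximator leads to a comparably good controller.

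We answer this for approximators that are linear in their $d$ parameters, when the number $K$ of actions is small. Nothing is assumed about smoothness, mixing or action gaps. The learner keeps the functions that nearly satisfy the Bellman equation at a few recorded states. Instead of planning with the largest prediction in this set, it takes the central prediction and *reflects* it through the largest one. With $H=1/(1-\gamma)$, the regret summed over $T$ steps is then at most
$$O\big(d^{3K/2-1}\big)\,\varepsilon T+O\big(Hd^K\log^2(2dHT)\big)$$
for fixed $K$ (Theorems 1 and 2). Thus the persistent loss is linear in $\varepsilon$ and independent of the horizon. We also treat sampled models, and deterministic systems with noisy rewards and no model (Theorem 3).

The closest work is TensorPlan, by Weisz et al. [4], a finite-horizon planner that needs $\mathrm{poly}((dH/\delta)^K)$ samples to lose at most $\delta$ in return. Its analysis requires an approximation error below $(\delta/H^2)^K$, so the loss it certifies is at least of order $H^2\varepsilon^{1/K}$. In the same units, ours is proportional to $H\varepsilon$. TensorPlan does allow a more general benchmark, the best deterministic policy with linear values. We take from [4] the idea of multiplying the Bellman residuals of all actions. Our new step, the reflection, controls the relative sizes of the factors, and this removes the $K$th root.

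For finite-horizon deterministic systems, Wen and Van Roy [5] introduced optimism over a set of consistent value functions. They handle exact representations in general, but approximation error only for state aggregation. Dong, Van Roy and Zhou [6] obtain a per-step loss $O(\varepsilon)$ in stochastic problems, again for aggregation. Du et al. [7] allow linear approximators in deterministic systems, provided the action gap exceeds roughly $\varepsilon\sqrt d$. Other guarantees require approximate or exact closure under Bellman updates [8, 9, 10, 11], linear values for every policy [12], or a coverage condition [13].

Section 2 gives the background. Section 3 presents the algorithms and their analysis, Section 4 gives lower bounds, and Section 5 concludes.

## 2. Background

### 2.1. Problem Setting

The state space $X$ is arbitrary and the action set $U$ has $K\ge2$ elements. Rewards lie in $[0,1]$, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. For bounded measurable $V$, define
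$$B_uV(x)=\mathrm E\{r+\gamma V(x')\mid x,u\},\qquad BV(x)=\max_u B_uV(x).$$
In the deterministic case, $B_uV(x)=\rho(x,u)+\gamma V(f(x,u))$. The optimal value function satisfies $V^*=BV^*$ and $0\le V^*\le H$, and $Q^*(x,u)=B_uV^*(x)$. The simple regret at step $k$ is
$$\mathcal R_k=V^*(x_k)-Q^*(x_k,u_k)\in[0,H].$$
The planner accesses the model by *expanding* a state, which reveals the rewards and next-state distributions of all actions there.

### 2.2. Optimistic Planning with Learned Values

The deterministic planner of [3] grows a tree from the current state. Leaves receive learned values, inner nodes receive Bellman backups, and the next expansion takes place at the end of a maximizing path. The analysis in [3] assumes that the learned values are uniformly accurate.

We only assume that accurate values exist in the approximator. Let $\mathcal F$ be a known $d$-dimensional space of bounded measurable functions on $X$. Examples are kernel expansions with fixed centers and networks with a fixed hidden layer. Define
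$$\varepsilon=\min_{v\in\mathcal F}\|v-V^*\|_\infty\le H,$$
and let $v^*$ be a minimizer. We will use
$$G^\circ=\{v\in\mathcal F:\|v\|_\infty\le3H\},\qquad D=\binom{d+K}{K},\qquad A=8(8d+2)^{K-1}\sqrt D .$$

## 3. Online Learning by Reflection

We first treat deterministic systems, and then reuse the geometric part of the analysis in the other settings.

### 3.1. Algorithm for the Deterministic Case

Identify $\mathcal F$ with $\mathbb R^d$. A *body* is a compact set with nonempty interior, not necessarily convex. For a body $G$, let $\mathcal E(G)$ be the ellipsoid of least volume containing it, with center $c_G\in\mathcal F$. The *reflected value* is
$$\tilde V_G(x)=2\max_{v\in G}v(x)-c_G(x). \tag{1}$$

Because $\varepsilon$ is unknown, we keep one set $G_j$ for each tolerance $\eta_j=4H2^{-j}$, $j=0,\dots,J$, where the integer $J\ge0$ is a resolution parameter. Initially $G_j=G^\circ$ and every level $j$ is active. The learned function is
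$$W(x)=\max\Big\{0,\ \max_{j\text{ active}}\big[\tilde V_{G_j}(x)-AH\eta_j\big]\Big\}. \tag{2}$$

As in real-time heuristic search [14], learning is triggered when a backup lowers a value, that is, when $W(y)>BW(y)$. Then $W(y)>0$, so some active level $j$ attains the maximum in (2) at $y$. We *record* $y$ at one such level:
$$G_j\leftarrow\{v\in G_j:\ |v(y)-Bv(y)|\le\eta_j\}. \tag{3}$$
A level is permanently deactivated if its set loses its interior, or if it has received more than $14KD(J+2)$ records. The total number of records is therefore at most
$$N=14KD(J+2)^2.$$

**Algorithm 1** Optimistic planning with reflected values

```
Input: model, discount γ, space F, budget n ≥ 1, resolution J
 1: initialize levels j = 0, ..., J
 2: for k = 0, 1, ... do
 3:     measure x_k; set y ← x_k; form W with (2)
 4:     for i = 1, ..., n do
 5:         expand y and choose u maximizing B_u W(y)
 6:         if i = 1 then u_k ← u
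 7:         if W(y) > BW(y) then record y with (3) and exit this loop
 8:         y ← f(y, u)
 9:     end for
10:     apply u_k
11: end for
```

Until a record occurs, backups only raise the values along the path. The inner loop is thus the optimistic search of [3] with leaf values $W$ and suitable tie-breaking. Unlike [3], it returns the optimistic first action. We write $W_k$ for the function formed at step $k$.

### 3.2. Analysis in the Deterministic Case

We must show that a level with a large enough tolerance is never deactivated. The first lemma is a version of the shallow cuts of the ellipsoid method [15].

**Lemma 1.** *Let $S$ be a positive semidefinite $m\times m$ matrix of trace one, and let $s\in\mathbb R^m$ with $|s|\le1$. The set*
$$\{y:\ |y|\le1,\ \ y^\top Sy-s^\top y\le 1/(2m)\}$$
*lies in an ellipsoid whose volume is at most $e^{-1/(8(m+2))}$ times that of the unit ball. If $s=0$, it lies in an origin-centered ellipsoid with volume ratio at most $e^{-1/11}$.*

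*Proof:* For $t>0$, every point of the set satisfies $y^\top(I+tS)y-ts^\top y\le1+t/(2m)$. Completing the square gives
$$(y-y_0)^\top(I+tS)(y-y_0)\le1+t/(2m)+t^2|s|^2/4,$$
where $y_0=0$ if $s=0$. Since $\det(I+tS)\ge1+t$, twice the logarithm of the volume ratio is at most $t/2+mt^2|s|^2/4-\log(1+t)$. For the first claim, take $t=1/(m+2)$ and use $\log(1+t)\ge t-t^2/2$. For the second, take $t=1$. ■

As a consequence, $c_G(x)$ lies between $\min_{v\in G}v(x)$ and $\max_{v\in G}v(x)$. Otherwise, in coordinates where $\mathcal E(G)$ is the unit ball, some unit vector $\omega$ would have $\omega^\top y\ge0$ on $G$. Lemma 1 with $S=\omega\omega^\top$ and $s=\omega$ would then give a smaller ellipsoid. So, for bodies $G\subseteq G^\circ$,
$$\max_{v\in G}v(x)\le\tilde V_G(x)\le9H. \tag{4}$$

Let $\Psi:\mathbb R^d\to\mathbb R^D$ list the monomials of degree at most $K$. For a body $G$, the set $\Psi(G)$ spans $\mathbb R^D$. Let $\mathcal E^+(G)$ be the origin-centered ellipsoid of least volume containing $\Psi(G)$. We measure progress by
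$$\Phi(G)=8(d+2)\log\operatorname{vol}\mathcal E(G)+11\log\operatorname{vol}\mathcal E^+(G).$$
Both terms are monotone under inclusion.

**Lemma 2.** *If a body $G$ contains $v^*+rG^\circ$, with $0<r\le1$, then $\Phi(G^\circ)-\Phi(G)\le19KD\log(1/r)$.*

*Proof:* The map $v\mapsto v^*+rv$ multiplies the first volume by $r^d$. Also, $\Psi(v^*+rv)=L\Psi(v)$, where $L$ is triangular when the monomials are ordered by degree, with diagonal entries $r^{\text{degree}}$. The second volume is thus multiplied by $\det L\ge r^{KD}$. Finally, $8d(d+2)\le8KD$ because $K\ge2$. ■

A *test* is a family $(\Delta_u)_{u\in U}$ of affine functions on $\mathbb R^d$. A point $v$ *passes* it at tolerance $\eta$ if $|\min_u\Delta_u(v)|\le\eta$. Rule (3) is of this form, with $\Delta_u(v)=v(y)-B_uv(y)$.

The next lemma is the core of the analysis. It allows a few failed tests, which will be needed for noisy rewards.

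**Lemma 3.** *Let $G'\subseteq G$ be bodies and let $\eta>0$. Consider a nonempty finite list of tests such that:*

1. *for each test, some $\bar v\in G$ satisfies $\min_u\Delta_u(2\bar v-c_G)>A\eta$;*
2. *each $v\in G'$ fails at most a fraction $1/(16D)$ of the tests at tolerance $\eta$.*

*Then $\Phi(G')\le\Phi(G)-1$.*

*Proof:* Write $c=c_G$, and for each test put $g_u=\Delta_u+\eta$. A passing point has $g_u\ge0$ for all $u$, and $g_u\le2\eta$ for some $u$. Condition 1 and affinity give
$$2g_u(\bar v)>g_u(c)+A\eta\quad\text{for all }u. \tag{5}$$
Call a test *balanced* if
$$\max_{\mathcal E(G)}g_u\le(4d+1)\,g_u(c)\quad\text{for all }u. \tag{6}$$
Either the balanced or the unbalanced tests make up at least half of the list. Keep only that group. Each point of $G'$ fails at most a fraction $1/(8D)$ of it.

*Unbalanced tests.* Use coordinates $y$ in which $\mathcal E(G)$ is the unit ball. For each test, take $u$ violating (6) and write $g_u=g_u(c)+w\,\omega^\top y$, with $|\omega|=1$ and $w\ge0$. Then $w>4d\,g_u(c)$.

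Put $\alpha=1/(4d)$. Every passing point has $\omega^\top y\ge-\alpha$; if $w=0$, no point passes. The polynomial $z^2-(1-\alpha)z$ is at most $\alpha$ on $[-\alpha,1]$ and at most $2$ on $[-1,1]$. Let $S$ be the average of $\omega\omega^\top$ over the group, and $s$ the average of $(1-\alpha)\omega$. On $G'$,
$$y^\top Sy-s^\top y\le\frac1{4d}+\frac2{8D}\le\frac1{2d}.$$
By Lemma 1, the first term of $\Phi$ drops by at least one.

*Balanced tests.* Since $c\in\mathcal E(G)$, (6) implies $g_u(c)\ge0$. Then (5) gives $g_u(\bar v)>A\eta/2$ and $g_u(c)<2g_u(\bar v)$. At a passing point $v\in G$, all ratios $g_u(v)/g_u(\bar v)$ therefore lie in $[0,8d+2]$, and one of them is at most $4/A$. The polynomial
$$P(v)=\prod_{u\in U}\frac{g_u(v)}{g_u(\bar v)}$$
thus has $P(\bar v)=1$, while at passing points of $G$,
$$0\le P(v)\le\frac4A(8d+2)^{K-1}=\frac1{2\sqrt D}.$$

Express $\Psi(v)$ in linear coordinates $y$ in which $\mathcal E^+(G)$ is the unit ball. Then $P=p^\top y$ for some vector $p$, and $|p|\ge1$ because $P(\bar v)=1$. Let $S$ be the average of $pp^\top/|p|^2$ over the group. On $\Psi(G')$,
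$$y^\top Sy\le\frac1{4D}+\frac1{8D}\le\frac1{2D}.$$
By Lemma 1, the second term of $\Phi$ drops by at least one. ■

Define $\varepsilon_J=\varepsilon+2^{-J}H$ and $\lambda=9A\varepsilon_J$.

**Lemma 4.** *At every step, $0\le W_k\le9H$ and $W_k\ge V^*-\lambda H$ on all of $X$.*

*Proof:* The first claim follows from (2) and (4). For the second, let $j$ be the largest index with $\eta_j\ge4\varepsilon$. It exists, and $\eta_j\le8\varepsilon_J$.

Every $v\in\mathcal F$ with $\|v-v^*\|_\infty\le\eta_j/4$ is within $\eta_j/2$ of $V^*$. It therefore belongs to $G^\circ$ and has $\|v-Bv\|_\infty\le\eta_j$. So $G_j$ always contains $v^*+rG^\circ$, with $r=2^{-j}/3$.

Suppose $y$ is recorded at level $j$. Before the update, let $\bar v\in G_j$ maximize $v(y)$, and put $\tilde v=2\bar v-c_{G_j}$. Then $W\ge\tilde v-AH\eta_j$ everywhere, with equality at $y$. Since $B_u$ is monotone, for every $u$,
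$$0<W(y)-B_uW(y)\le\tilde v(y)-B_u\tilde v(y)-A\eta_j.$$
Lemma 3, applied to this single test, shows that the record lowers $\Phi(G_j)$ by at least one.

By Lemma 2, level $j$ receives at most $19KD\log(3\cdot2^j)\le14KD(J+2)$ records, so it stays active. By (4), $W_k\ge v^*-AH\eta_j\ge V^*-\varepsilon-8AH\varepsilon_J\ge V^*-\lambda H$. ■

The main result follows.

**Theorem 1.** *In any deterministic system, Algorithm 1 satisfies the following.*

*(a) At all steps except at most $N$, both $\mathcal R_k$ and $|W_k(x_k)-V^*(x_k)|$ are at most $9H(A\varepsilon_J+\gamma^n)$.*

*(b) For every $n\ge1$ and every $T$,*
$$\sum_{k<T}\mathcal R_k\le9A\,\varepsilon_J\,T+11H(N+1). \tag{7}$$

*Proof:* (a) At a step without a record, $W\le BW$ at all $n$ states expanded along the greedy path. Let $r_1,\dots,r_n$ be the rewards on this path and $y_n$ its endpoint. Chaining the inequalities gives
$$W_k(x_k)\le\sum_{i=1}^n\gamma^{i-1}r_i+\gamma^nW_k(y_n)\le Q^*(x_k,u_k)+9H\gamma^n.$$
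Together with Lemma 4, this proves both bounds.

(b) Let $e_k=W_k+\lambda H-V^*$. These functions are nonnegative, and all their values lie in one interval of length $10H$. At a step without a record, $W_k(x_k)\le B_{u_k}W_k(x_k)$ and $e_{k+1}=e_k$. Hence
$$\mathcal R_k\le\lambda+\gamma e_k(x_{k+1})-e_k(x_k)\le\lambda+e_{k+1}(x_{k+1})-e_k(x_k). \tag{8}$$
At a step with a record,
$$\mathcal R_k\le H\le11H+e_{k+1}(x_{k+1})-e_k(x_k). \tag{9}$$
Summing over $k<T$ gives at most $\lambda T+11HN+10H$. ■

*Remarks:* Taking $J=\lceil\log_2(9AHT)\rceil$ gives the bound stated in the introduction. Part (a) addresses the learning error left open in [3], at the visited states. The memory holds at most $N$ tests, however long the system runs.

Reflection is used only through (5). Without it, the same argument would bound each ratio in $P$ by $O(H/\delta)$ for a residual of size $\delta$. Progress would then require $\delta^K$ to exceed a multiple of $\eta$, which is the source of the $K$th root.

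Several approximators can be combined by placing all their levels in (2). Lemma 4 then applies to each of them, so (7) holds with the smallest of their products $A\varepsilon_J$ and the sum of their numbers $N$. □

### 3.3. Stochastic Case

For stochastic systems we run Algorithm 1 with $n=1$. We also allow resets: at each step, independently with a probability $q\le1-\gamma$, the next state is replaced by an arbitrary one. For $q=1-\gamma$ this gives episodes of mean length $H$. The expected sum of simple regrets in an episode is then its loss in return.

If only a simulator is available, we draw $\nu$ independent transitions for each action at $x_k$. The empirical operator $\hat B_u$ replaces $B_u$ throughout that step, including in (3).

**Theorem 2.** *Consider any MDP as in Section 2.1, with or without resets.*

*(a) With exact expansions, (7) holds in expectation.*

*(b) With $\nu$ samples per action and step, (7) holds in expectation with $\varepsilon_J$ replaced by $\varepsilon_J+\zeta$, where $\zeta=9H\sqrt{\log(4KT^2)/(2\nu)}$.*

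*Proof:* (a) Lemma 4 did not use determinism. Whether step $k$ makes a record is known before the transition. Let $x'$ be the next state before a possible reset. Since $e_k\ge0$ and $1-q\ge\gamma$, we have $\gamma\,\mathrm E\,e_k(x')\le\mathrm E\,e_k(x_{k+1})$, conditionally on the past. So (8) holds in conditional expectation, and (9) is unchanged.

(b) We may assume $\varepsilon+\zeta/2\le H$, as the claim is otherwise trivial. Let $\tau$ be the first step $k$ at which $|\hat B_uV(x_k)-B_uV(x_k)|>\zeta$ for some $u$ and some $V\in\{V^*,W_k\}$. These functions are fixed before the samples are drawn, and the sampled targets lie in $[0,9H]$. Hoeffding's inequality and a union bound give $\Pr(\tau<T)\le1/T$.

Repeat the proof of Lemma 4 with the largest $j$ such that $\eta_j\ge4\varepsilon+2\zeta$. Before step $\tau$, every $v$ within $\eta_j/4$ of $v^*$ has an empirical residual of absolute value at most $2(\varepsilon+\eta_j/4)+\zeta\le\eta_j$. The rest of that proof applies to $\hat B_u$ unchanged. So Lemma 4 holds before $\tau$, with $\lambda=9A(\varepsilon_J+\zeta/2)$.

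For $k<\tau$, inequality (8) holds in conditional expectation with an extra term $\zeta$. The event $k<\tau$ is known before the transition, so we may sum up to $\min(\tau,T)$. This gives at most $(\lambda+\zeta)T+11HN+10H$. The remaining steps contribute at most $HT\Pr(\tau<T)\le H$. ■

### 3.4. Learning Without a Model

Now suppose that transitions are deterministic, and that the controller sees only its own trajectory. Let $\mathcal F$ consist of functions on $X\times U$, and define $\varepsilon$ and $v^*$ using $Q^*$.

With exact rewards, no new algorithm is needed. Regard $(x,u)$ as a state, from which action $u'$ leads to $(f(x,u),u')$ with reward $\rho(x,u)$. The optimal value of this system is $Q^*$. One real transition performs an expansion, and the simple regret at $(x_k,u_k)$ is $\gamma\mathcal R_{k+1}$. So $\gamma\sum_{k=1}^T\mathcal R_k$ obeys the bound in (7). For discounted problems with few actions, this extends the approximation guarantee of [5] from aggregation to all linear approximators.

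Next, let the observed reward $r_k\in[0,1]$ be random, with conditional mean $\rho(x_k,u_k)$. Here we assume that $T$ and a bound $\bar\varepsilon\in[\max(\varepsilon,T^{-1/2}),H]$ are known. We combine reflection with least-squares confidence sets [16] and rare switching [17]. Put
$$a=2d\log(109H^2T),\qquad\beta=24T\bar\varepsilon^2+2a,$$
$$L_k(v)=\sum_{i<k}\big[v(x_i,u_i)-r_i-\gamma\max_uv(x_{i+1},u)\big]^2.$$
The confidence sets are $C_0=G^\circ$ and
$$C_k=\{v\in C_{k-1}:\ L_k(v)\le\min\nolimits_{G^\circ}L_k+\beta\}.$$

The controller holds a body $G$, initially $G^\circ$. It chooses $u_k$ to maximize $\tilde Q_G(x_k,\cdot)$, defined as in (1). After the transition, it *switches* to $G\leftarrow C_{k+1}$ if $C_{k+1}$ is a body and $\Phi(C_{k+1})\le\Phi(G)-1$.

**Theorem 3.** *Let $N'=1+19KD\log(3H\sqrt T)$. With deterministic transitions and probability at least $1-1/T$, this controller satisfies*
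$$\sum_{k<T}\mathcal R_k\le16A\sqrt{N'D\beta T}+\bar\varepsilon T+11HN'.$$

*Proof:* Define the tests $\Delta_{k,u}(v)=v(x_k,u_k)-\rho(x_k,u_k)-\gamma v(x_{k+1},u)$. Let
$$m_k(v)=\min_u\Delta_{k,u}(v),\qquad M_k(v)=\sum_{i<k}m_i(v)^2,\qquad\xi_k=r_k-\rho(x_k,u_k).$$

*Confidence sets.* Transitions are deterministic, so $m_k(v)$ is determined before $\xi_k$ is drawn. By Hoeffding's lemma, $\exp(\pm2\sum_{i<k}m_i(v)\xi_i-M_k(v)/2)$ is a supermartingale for each $v$ and either sign.

Apply Ville's inequality on a $1/(18HT)$-net of $G^\circ$ in the uniform norm, of size at most $(109H^2T)^d$. Since $|m_i|\le7H$, moving to the nearest net point changes the exponent by at most one. Thus, with probability at least $1-1/T$, for all $v\in G^\circ$ and $k\le T$,
$$\tfrac12M_k(v)-a\ \le\ L_k(v)-\sum_{i<k}\xi_i^2\ \le\ \tfrac32M_k(v)+a. \tag{10}$$

Assume (10). If $\|v-v^*\|_\infty\le\bar\varepsilon$, then $v\in G^\circ$ and $M_k(v)\le16T\bar\varepsilon^2$, so $v$ belongs to every $C_k$. By Lemma 2 there are at most $N'-1$ switches. Moreover, comparing any $v\in C_k$ with $v^*$ in (10) gives $M_k(v)\le4\beta$.

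*Residuals.* With $G$ the body held at step $k$, let
$$\delta_k=\tilde Q_G(x_k,u_k)-\rho(x_k,u_k)-\gamma\max_u\tilde Q_G(x_{k+1},u).$$
If $\bar v\in G$ maximizes $v(x_k,u_k)$, then $\min_u\Delta_{k,u}(2\bar v-c_G)\ge\delta_k$.

Consider a maximal run of steps without a switch, and let $G'$ be the confidence set after its last step. Then $\Phi(G')>\Phi(G)-1$. For $\delta>0$, each $v\in G'$ fails at most $4\beta A^2/\delta^2$ of the run's tests at tolerance $\delta/A$. By Lemma 3, fewer than $64D\beta A^2/\delta^2$ steps of the run can have $\delta_k>\delta$.

There are at most $N'$ runs. Summing over all steps without a switch,
$$\sum\max(\delta_k,0)\le\int_0^\infty\min\Big(T,\frac{64N'D\beta A^2}{\delta^2}\Big)\,\mathrm d\delta=16A\sqrt{N'D\beta T}.$$

*Regret.* Let $e_k(x)=\max_u\tilde Q_G(x,u)+\varepsilon-V^*(x)$, which lies in $[0,10H]$ by (4). Then
$$\mathcal R_k=\delta_k+(1-\gamma)\varepsilon+\gamma e_k(x_{k+1})-e_k(x_k).$$
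Use this at steps without a switch, use (9) at the others, and sum as in Theorem 1. ■

*Remarks:* If $Q^*\in\mathcal F$, take $\bar\varepsilon=T^{-1/2}$. For fixed $K$, the regret is then of order $d^{5K/2}\sqrt T+Hd^K$, up to logarithms. The horizon enters the $\sqrt T$ term only logarithmically. □

## 4. Lower Bounds

We adapt two known constructions to show that neither term of (7) can be made small in general. Planners may be randomized, may know $\varepsilon$, and may expand any $n$ states per step.

### 4.1. Amplification of the Approximation Error

The first example follows Du et al. [18].

**Proposition 1.** *Let $p=\lceil\log_2(8(n+1)T)\rceil$. Suppose that $d\ge2$, $T\ge p$, $\gamma^p\ge1/2$ and $\varepsilon\sqrt{d-1}\le2p^{3/2}$. There is a space $\mathcal F$ of dimension at most $d$ such that every planner has*
$$\mathrm E\sum_{k<T}\mathcal R_k\ge\frac{\sqrt{d-1}}{11\,p^{5/2}}\,\varepsilon T$$
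*on some deterministic two-action system with approximation error at most $\varepsilon$.*

*Proof:* States are binary strings of length at most $p-1$, starting from the empty string $x_0$. An action appends a bit, except at a leaf, where it returns to $x_0$. The only nonzero reward is $b=\varepsilon\sqrt{d-1}/(2p^{3/2})$, paid at a hidden leaf $w$. Then
$$V^*(x)=\gamma^{p-|x|}V^*(x_0)+b\gamma^{p-1-|x|}\,\mathbf 1\{x\text{ is a prefix of }w\}.$$

By Hoeffding's inequality for random signs, there are unit vectors $\phi(x)\in\mathbb R^{d-1}$ with pairwise inner products at most $2\sqrt{p/(d-1)}$ in absolute value. Let $\mathcal F$ be spanned by their coordinates and by $\gamma^{-|x|}$. The sum of $b\gamma^{p-1-|y|}\phi(y)^\top\phi(x)$ over the $p$ prefixes $y$ of $w$ approximates the second term of $V^*$ within $\varepsilon$.

With all rewards zero, the planner expands or visits at most $(n+1)T$ leaves. A uniformly random $w$ avoids them with probability at least $3/4$, and the run is then unchanged. In that event, each of the at least $T/(2p)$ complete cycles leaves the path to $w$, at a regret of at least $b/2$. Averaging over $w$ proves the claim. ■

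### 4.2. Length of the Transient

With a finite horizon, an exact linear representation and deterministic noise-free feedback, the number of mistakes is bounded independently of $K$ [5]. This fails under discounting. The example is an infinite-horizon version, over a larger alphabet, of the construction of Weisz, Szepesvári and György [19].

**Proposition 2.** *Let $\ell\ge1$ be an integer, $m=2^\ell+1$, $H\ge4K(\ell+2)$ and $T\le m^K/(4(n+1))$. Suppose the state is reset to $x_0$ with probability $1-\gamma$ at each step. There is a space $\mathcal F$ of dimension at most $(mK)^4$ such that every planner has*
$$\mathrm E\sum_{k<T}\mathcal R_k\ge\frac T{2H}-1$$
*on some deterministic system with $K$ actions and $V^*\in\mathcal F$.*

*Proof:* The function $g(z)=1-z/(2K)+z^2/(4K^2)$ is decreasing and log-convex on $[0,K]$, where $3/4\le g(z)\le1-z/(4K)$.

A state consists of a scale $s$, sets $S_1,\dots,S_K\subseteq\{1,\dots,m\}$, and a set $I$ of opened coordinates. Initially $s=1$, $I=\emptyset$ and all $S_u=\{1\}$. Every transition divides $s$ by $\gamma$, and acts as follows.

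- If all sets are singletons and $u\notin I$, action $u$ adds $u$ to $I$ and replaces $S_u$ by its complement.
- If some set is not a singleton, action 1 keeps its lower half and the other actions keep its upper half.
- If all sets are singletons and $u\in I$, action $u$ ends the round: it multiplies $s$ by $g(|I|)$ and empties $I$.

There is one exception, for a hidden word $w\in\{1,\dots,m\}^K$. If $I=\emptyset$ and all $S_u=\{w_u\}$, every action pays $s$ and leads to an absorbing state. All other rewards are zero.

A round that opens $i$ coordinates lasts at most $i(\ell+2)$ steps, and $\gamma^{i(\ell+2)}\ge g(i)$. So $s\le1$ between rounds, and $s\le4/3$ always.

Let $i=|I|$. Let $j$ and $h$ count the coordinates with $w_u\notin S_u$ outside and inside $I$, respectively. We claim that
$$V^*=s\,g(i+j)\,g(h),$$
with value zero at the absorbing state. The Bellman equation holds at the paying states. Elsewhere, compare this value with the discounted value after each action.

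- Halving never increases it, and one of the halves preserves it.
- Opening an incorrect coordinate preserves it, and opening a correct one lowers it.
- Ending the round gives $s\,g(i)g(h+j)$. This is no larger, by log-convexity and $h\le i$, and it is equal when $j=0$.

Outside the paying states, a preserving action is always available, which proves the claim. Both $j$ and $h$ are linear in the $mK$ indicators $\mathbf 1\{w_u=z\}$, and so are constants. Thus $V^*$ is a form of degree four in these indicators, and the functions $V^*$ for all $w$ span a space $\mathcal F$ of dimension at most $(mK)^4$.

Draw $w$ uniformly. Given the reset times, the planner finds it with probability at most $1/4$, as in Proposition 1. At most one reward is paid per episode, so the expected total reward is at most $(1+T/H)/4$. With $r_k$ the reward at step $k$,
$$\mathrm E\,\mathcal R_k=\mathrm E\{V^*(x_k)-V^*(x_{k+1})+V^*(x_0)/H-r_k\}.$$
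Summing, and using $V^*(x_0)\ge3/4$ and $V^*\le4/3$, completes the proof. ■

*Remarks:* For fixed $K$ and $n$, take $d=(mK)^4$ and the smallest allowed $H$. The transient must then be of order at least $d^{K/4}/\log d$, even when $\varepsilon=0$. □

## 5. Conclusions and Future Work

For linear approximators and a fixed number of actions, the ability to represent the optimal value function approximately is enough for online learning to succeed. After a transient polynomial in dimension and horizon, the average regret is proportional to the best approximation error, with a factor that does not depend on the horizon.

Two limitations remain. First, the factor $O(d^{3K/2-1})$ makes the guarantee informative only for accurate approximators, and Proposition 1 forces only about $\sqrt d$. We have not closed this gap. Second, maximizing over the nonconvex sets $G_j$ is expensive. Closely related finite-horizon problems admit no polynomial-time algorithm unless NP = RP [20], so efficient versions are likely to need more structure. Finding such structure, and extending reflection to nonlinear approximators, are natural next steps.
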